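# Flexibility cannot hurt much in robust FCFS matching systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cadas, Doncel, Fourneau and Bušić showed that adding an edge to a compatibility graph can increase the mean number of waiting items under First Come First Served (FCFS) matching. We bound this Braess paradox on every graph by comparing FCFS with a clairvoyant optimum. Arrivals are Poisson, and compatibilities may be deterministic or random. The mean number of items under FCFS is at most $4(1+1/\varepsilon)$ times the worst optimal cost over the rate vectors obtained by multiplying each arrival rate by its own factor in $[1,1+\varepsilon]$. With no change of rates, it is at most $16/\gamma$ times the cost of any policy whose matching rates have bipartiteness ratio $\gamma>0$. Neither factor involves the number of classes. Hence, if new edges multiply the mean number of items of a stable graph model by $R$, the original system contains two disjoint sets of classes whose items are matched across the two sets, except for a fraction at most $16/R$. The orders $1/\varepsilon$ and $1/\gamma$ are optimal. The policy Match the Longest satisfies neither bound, whatever the constant.

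## 1 Introduction

In a road network with selfish drivers, a new road can lengthen every trip. This is the Braess paradox, and in large networks the loss can be arbitrarily severe. Roughgarden and Tardos [18] nevertheless found a guarantee that holds in every network: the cost of the equilibrium is at most $1/\varepsilon$ times the optimal cost of routing $1+\varepsilon$ times the traffic. A severe paradox is thus possible only where a small change in demand is already very costly.

Dynamic matching systems have a paradox of their own. Items of several classes arrive at random and wait until they can leave with a compatible item. Under FCFS, an arriving item takes the oldest compatible one. Cadas, Doncel, Fourneau and Bušić [10] discovered that a new compatibility can increase the mean number of waiting items. They analyzed a fixed graph in which one independent set approaches its stability limit, and they identified such saturation as the source of the paradox.

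This leaves open the question that matters to the designer of a large system. If all feasible matches are allowed and FCFS is used, how much can be lost compared with a better graph or a better policy? Must a large loss come from some kind of saturation? The stationary distribution is known, but it leads to sums over all independent sets, from which this is hard to read.

Our approach is to read FCFS forwards in time. As an example, take four classes, all compatible with each other except for the pair $(1,2)$. Let items of classes $2,1,4,3$ arrive at times $1,2,3,4$.

- The item of class 2 searches the future and claims the item that arrives at time 3.
- The item of class 1 then finds that classes 3 and 4 have nothing to offer up to time 3. It claims the item that arrives at time 4.

The time for which a class is unavailable acts as a price. We show that these prices also give a lower bound on the cost of any other way of matching.

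Our contributions are as follows. Arrivals are Poisson throughout.

- We prove a bound of Roughgarden–Tardos type (Theorem 1). FCFS is within a factor $4(1+1/\varepsilon)$ of a clairvoyant optimum that faces the worst rates between $\alpha$ and $(1+\varepsilon)\alpha$. A similar bound holds for the moments of every order $m\ge1$ of the waiting time. So if a system is robust, in the sense that such perturbations multiply its mean number of items by at most $C$, then no set of new edges multiplies that number by more than $4C(1+1/\varepsilon)$.
- We prove that a large paradox requires saturation, in the sense of a nearly closed two-sided submarket (Theorem 2 and Corollary 1). The relevant parameter is the bipartiteness ratio $\gamma$ of the matching rates. The slack of the independent sets cannot play this role (Remark 2).
- We show that both bounds are optimal up to an absolute constant, for $\varepsilon\le1/2$ and $\gamma\le1/3$ (Proposition 2). Both fail for Match the Longest, which has the same stability region as FCFS (Proposition 3).
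- We extend the method to items that do not wait forever. When only one side of a bipartite system waits, FCFS is at least as good as a clairvoyant optimum with twice as many customers (Theorem 3). With general patience times, we bound the number of matches from below (Theorem 4).

Section 2 discusses earlier work, and Section 3 sets up the model and the forward description. Section 4 gives the example behind the lower bounds. The main theorems are proved in Section 5 and extended in Section 6. Section 7 lists open questions.

## 2 Related Work

Mairesse and Moyal [16] introduced the general matching model and showed that Match the Longest is maximally stable. Moyal, Bušić and Mairesse [17] proved the same for FCFS and found its product form. Comte [11] derived recursive formulas and heavy-traffic limits. The paradox was found in [10] and studied for other greedy policies in [9]. These results concern stability, exact formulas or limits on a fixed graph. They do not compare FCFS with the optimum uniformly over graphs.

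Greedy matching is known to be nearly optimal in several particular markets. Anderson et al. [4] treat one class with sparse random compatibilities. Markets with two types are studied in [6, 7], and stability with many classes and random compatibilities in [19]. Kerimov, Ashlagi and Gurvich [14] obtain bounded regret on a fixed network in general position, after deleting edges according to the arrival rates. Tsitsiklis and Xu [21] obtain small delays on expanders with a policy designed for that purpose. For impatient items, see [8] on high-volume limits and [5, 13] on priority and longest-queue policies. We know of no earlier bound on the ratio between FCFS and the optimal delay, or on the Braess ratio, that covers arbitrary graphs and does not depend on their size.

Several of our tools have precedents. The forward description is related to the detailed chains of [1, 17]. Using the backlogs of a greedy rule as dual variables follows the dual-fitting analysis of scheduling in [3]. The bipartiteness ratio is taken from Trevisan [20]. The selection rule in Lemma 4 is the Poisson functional representation of [15], and the proof of Theorem 4 shares the gain of a match as in [12].

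## 3 Model Description

Items of class $i\in\mathcal V=\{1,\dots,n\}$ arrive according to independent Poisson processes of rates $\alpha_i>0$. We write $|\alpha_A|=\sum_{i\in A}\alpha_i$. Two items of classes $i$ and $j$ are compatible with probability $p_{ij}=p_{ji}\in[0,1]$, independently over pairs of items. A matrix $\bar p$ is *more flexible* than $p$ if $\bar p\ge p$ entrywise. In Section 6, an item of class $i$ may also leave unmatched after an independent patience time distributed as $D_i\in[0,\infty]$. Unless stated otherwise, $D_i=\infty$.

The system starts empty. Let $Q_t$ be the number of items waiting at time $t$ under FCFS, and set
$$
Q(p,\alpha)=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[Q_t]\,dt,\qquad
M_m(T)=\frac1T\,\mathbb E\sum_{\text{items arriving in }[0,T]}(\text{waiting time})^m .
$$
Clearly $Q(p,\alpha)\le\sup_T M_1(T)$. We call $Q(\bar p,\alpha)/Q(p,\alpha)$ the *Braess ratio*.

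In the *graph model*, $p$ is the adjacency matrix of a simple graph $\mathcal G$, and we write $Q(\mathcal G,\alpha)$. Let $\mathcal E(A)$ be the set of neighbors of $A$. For connected $\mathcal G$, FCFS is positive recurrent if and only if $|\alpha_{\mathcal I}|<|\alpha_{\mathcal E(\mathcal I)}|$ for every nonempty independent set $\mathcal I$ [17]. In that case the word $w_1\cdots w_q$ of waiting classes, whose letters form an independent set, has stationary probability proportional to
$$
\prod_{l=1}^q\frac{\alpha_{w_l}}{|\alpha_{\mathcal E(\{w_1,\dots,w_l\})}|}, \tag{1}
$$
and $Q(\mathcal G,\alpha)$ is the stationary mean studied in [10]. The upper bounds in this paper do not use (1).

**Definition 1.** A *schedule* for $(p,\alpha)$ consists of horizons $T_k\to\infty$ and, for each $k$, a random matching of compatible items that arrive in $[0,T_k]$. The matching may depend on the entire input. The *gap* of a pair is the distance between its two arrival times. The *$m$-cost* of the schedule is
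$$
\limsup_k\frac1{T_k}\,\mathbb E\sum_{\text{pairs}}\mathrm{gap}^m ,
$$
and its *cost* is its $1$-cost. The schedule is *complete* if the expected number of unmatched items is $o(T_k)$. We write $\mathrm{OPT}_m(p,\alpha)\in[0,\infty]$ for the infimum of the $m$-cost over complete schedules, and $\mathrm{OPT}=\mathrm{OPT}_1$.

Coupling the compatibilities shows that $\mathrm{OPT}_m(\bar p,\alpha)\le \mathrm{OPT}_m(p,\alpha)$ when $\bar p\ge p$.

Any policy with a finite long-run mean number $q$ of waiting items gives a complete schedule of cost at most $q$. Indeed, take the pairs formed by time $T$. Their gaps add up to at most the integral of the queue length over $[0,T]$. An unmatched item that arrived before $T-\sqrt T$ contributes at least $\sqrt T$ to this integral, so the expected number of unmatched items is $O(\sqrt T)$. In particular, $\mathrm{OPT}(p,\alpha)\le Q(p,\alpha)$.

A *fractional matching* is a symmetric matrix $x\ge0$ such that $\sum_jx_{ij}=\alpha_i$ for all $i$, and $x_{ij}=0$ whenever $p_{ij}=0$. For a complete schedule, take the expected number of items of class $i$ matched with an item of class $j$, divided by $T_k$. Along a subsequence these numbers converge to a fractional matching, which we call the *matching rates* of the schedule.

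**Definition 2.** The *energy* of a fractional matching is
$$
H(x)=\sum_{i,j}\frac{x_{ij}^2}{\alpha_i\alpha_jp_{ij}},
$$
where the sum is over ordered pairs with $p_{ij}>0$. Its *bipartiteness ratio* $\gamma(x)\in[0,\frac12]$ is the largest $\gamma$ such that
$$
2\sum_{i,j}x_{ij}a_ib_j\le(1-\gamma)\sum_i\alpha_i(a_i+b_i)
\quad\text{whenever } a_i,b_i\ge0,\ a_i+b_i\le1 . \tag{2}
$$

In the graph model $x_{ii}=0$, so both sides of (2) are affine in each pair $(a_i,b_i)$. It is then enough to test indicators of disjoint sets. With $x(A,B)=\sum_{i\in A,j\in B}x_{ij}$, this gives
$$
\gamma(x)=\min_{A\cap B=\emptyset,\ A\cup B\ne\emptyset}\left(1-\frac{2x(A,B)}{|\alpha_A|+|\alpha_B|}\right). \tag{3}
$$
The bracket is the fraction of the items of $A\cup B$ that are not matched across $A$ and $B$. Saturation in the sense of [10] makes $\gamma$ small. Indeed, if $\mathcal I$ is independent and $|\alpha_{\mathcal E(\mathcal I)}|=(1+\delta)|\alpha_{\mathcal I}|$, then $\gamma(x)\le\delta/(2+\delta)$ for every $x$.

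**Lemma 1.** *Let a complete schedule have cost $c$ and matching rates $x$. Then $H(x)\le8c$. More generally, for $C\subseteq\mathcal V$, the pairs with both classes in $C$ have cost at least $\frac18\sum_{i,j\in C}x_{ij}^2/(\alpha_i\alpha_jp_{ij})$.*

*Proof.* For $\tau\ge0$ we have $\mathrm{gap}\ge\tau-(\tau-\mathrm{gap})^+$. The sum of $(\tau-\mathrm{gap})^+$ over all ordered compatible pairs of classes $(i,j)$ in $[0,T]$, matched or not, has mean at most $T\alpha_i\alpha_jp_{ij}\tau^2$. So in the limit, the ordered matched pairs of classes $(i,j)$ have total gap at least $\tau x_{ij}-\alpha_i\alpha_jp_{ij}\tau^2$ per unit time. The best $\tau$ gives $x_{ij}^2/(4\alpha_i\alpha_jp_{ij})$. Summing over $(i,j)$ counts each pair twice. ∎

We now describe FCFS forwards in time. Go through the items in order of arrival, and call an item a *searcher* if no earlier item has claimed it. For a searcher, let $V\in(0,\infty]$ be the time until the first later compatible item that no earlier searcher has claimed. The searcher claims that item if it exists and $V$ does not exceed the searcher's patience $D$. The searcher departs a time $\min(V,D)$ after its arrival.

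The pairs obtained in this way are the FCFS pairs. Indeed, while an item waits under FCFS, each compatible arrival is matched at once, either with it or with an older item. So FCFS satisfies the same recursion.

For $t,z\ge0$, define
$$
r_j^t(z)=\prod(1-p_{ij}),
$$
with one factor for each searcher that arrives by time $t$ and departs after $t+z$, where $i$ is the class of that searcher. Then $r^t_j$ is a distribution function on $[0,\infty]$. We call any family $r=(r_j)_{j\in\mathcal V}$ of such distribution functions a *profile*.

To a profile $r$ we attach auxiliary variables $S_j$ and $V_i$ with laws
$$
\mathbb P_r(S_j\le z)=r_j(z),\qquad
\mathbb P_r(V_i>z)=\exp\Big(-\sum_j\alpha_jp_{ij}\,\mathbb E_r(z-S_j)^+\Big). \tag{4}
$$
Note that $\mathbb E_r(z-S_j)^+=\int_0^zr_j$. In the graph model, $S_j$ is deterministic under $r^t$ and is the time for which class $j$ is unavailable.

Let $\psi(v)=\int_0^vg$ be a bounded function on $[0,\infty]$, with $g\ge0$. Set
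$$
\Phi(r)=\sum_i\alpha_ir_i(0)\,\mathbb E_r\psi(V_i),\qquad
\Psi(r)=\sum_j\alpha_j\,\mathbb E_r\psi(S_j).
$$
For a fixed horizon $T$ and a function $f$ of the profile, write $\langle f\rangle=\frac1T\int_0^T\mathbb E f(r^t)\,dt$. The following proposition is the only property of FCFS that our upper bounds need.

**Proposition 1.** *The following hold for arbitrary patience distributions.*

*(a) For every measurable $h\ge0$,*
$$
\mathbb E\sum_{\text{searchers}}h(\text{arrival time},\text{class},V,D)
=\int_0^\infty\mathbb E\Big[\sum_i\alpha_ir_i^t(0)\,\mathbb E_{r^t}h(t,i,V_i,D_i)\Big]dt,
$$
*where $D_i$ is independent of $V_i$.*

*(b) We have $T\langle\Psi\rangle\le\mathbb E\sum\psi(\mathrm{gap})$, where the sum is over the FCFS pairs whose first item arrives in $[0,T]$.*

*Proof.* See Appendix A. ∎

By (a), $T\langle\Phi\rangle$ is the expected sum of $\psi(V)$ over the searchers in $[0,T]$. The gap of a pair is the value $V$ of its first item. Hence
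$$
\langle\Psi\rangle\le\langle\Phi\rangle<\infty. \tag{5}
$$
With infinite patience, a searcher waits for a time $V$ and the other items do not wait. Thus, for $\psi(v)=\min(v,L)^m$,
$$
\langle\Phi\rangle\uparrow M_m(T)\quad\text{as }L\to\infty. \tag{6}
$$

## 4 A Union of Triangles

Before proving upper bounds, we show how large the paradox can be in the graph model.

**Lemma 2.** *Consider a triangle with rates $\alpha_1\ge\alpha_2\ge\alpha_3$, and suppose that $\rho=\alpha_1/(\alpha_2+\alpha_3)<1$. Its mean number of items is at most $1/(1-\rho)$. It has a unique fractional matching, whose bipartiteness ratio is $(1-\rho)/(1+\rho)$.*

*Proof.* All waiting items have the same class. Given this class, their stationary number is geometric on $\{1,2,\dots\}$ with ratio at most $\rho$. This proves the first claim.

For $\{i,j,k\}=\{1,2,3\}$, a fractional matching must satisfy $2x_{ij}=\alpha_i+\alpha_j-\alpha_k$. The bracket in (3) equals $\alpha_k/(\alpha_i+\alpha_j)$ for the sets $\{i\},\{j\}$, and $1-2\alpha_i/|\alpha_{\mathcal V}|$ for the sets $\{i\},\{j,k\}$. The least of these values is $1-2\alpha_1/|\alpha_{\mathcal V}|=(1-\rho)/(1+\rho)$. ∎

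Fix $\varepsilon\in(0,\frac12]$ and let $K=\lceil1/\varepsilon\rceil$. Let $\mathcal G$ be the disjoint union of $K+1$ triangles. The first has classes $1,2,3$, with rates $1,1,2\varepsilon$. The other $3K$ classes are called *small*, and each has rate $\lambda=4\varepsilon/(3K)$. Let $\overline{\mathcal G}$ be obtained by joining every small class to classes 2 and 3. Both graphs satisfy the stability condition.

**Proposition 2.** *The matching rates of $(\mathcal G,\alpha)$ have bipartiteness ratio $\gamma=\varepsilon/(1+\varepsilon)$, and*
$$
Q(\overline{\mathcal G},\alpha)\ \ge\ \frac1{512\,\varepsilon}\sup_{\alpha\le\beta\le(1+\varepsilon)\alpha}Q(\mathcal G,\beta)\ \ge\ \frac{Q(\mathcal G,\alpha)}{768\,\gamma}.
$$

*Proof.* Inequality (2) is additive over components. By Lemma 2, $\gamma=\min\{\varepsilon/(1+\varepsilon),1/3\}=\varepsilon/(1+\varepsilon)$. The second inequality follows because $\gamma\ge2\varepsilon/3$.

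Let $\alpha\le\beta\le(1+\varepsilon)\alpha$. At rates $\beta$, the first triangle has $\rho\le(1+\varepsilon)/(1+2\varepsilon)$ and the others have $\rho\le3/4$. Thus
$$
Q(\mathcal G,\beta)\le2/\varepsilon+4K\le6K .
$$

Now let $x$ be the FCFS matching rates in $\overline{\mathcal G}$. Class 1 uses items of classes 2 and 3 at rate 1, which leaves a rate of at most $2\varepsilon$ for the small classes. These have total rate $4\varepsilon$, so $\sum_{i,j\text{ small}}x_{ij}\ge2\varepsilon$. This sum has at most $6K$ nonzero terms. By Lemma 1 and the Cauchy–Schwarz inequality, the mean number of waiting small items is at least
$$
\frac18\cdot\frac{(2\varepsilon)^2}{6K\lambda^2}=\frac{3K}{64}.
$$

Let $Q_{i,t}$ be the number of waiting items of class $i$. Proposition 1(a) gives
$$
\frac{\mathbb E[Q_{i,t}]}{\alpha_i}=\int_0^t\mathbb E\big[r_i^u(0)\,\mathbb P_{r^u}(V_i>t-u)\big]\,du .
$$
If $i$ is small, every neighbor of class 1 is a neighbor of $i$. So both factors in the integrand are at least as large for class 1 as for class $i$. Hence the mean number of items of class 1 is at least $\frac1{4\varepsilon}\cdot\frac{3K}{64}=\frac{6K}{512\varepsilon}$. ∎

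The mechanism is that the rare classes have long waits, and the new edges pass these waits on to a frequent class.

**Remark 1.** The example can be made connected. Add to both graphs a class of rate $\eta$ that is adjacent to all the others. Letting $\eta\to0$ in the balance equations shows that (1) also holds for $\mathcal G$. By the finite formula of [10, Proposition 4], the means converge as $\eta\to0$, uniformly over the rates $\beta$ above. The matching rates converge to the unique fractional matching of $\mathcal G$, and by (3) the bipartiteness ratio converges too.

**Remark 2.** The slack in the stability condition does not control the Braess ratio. In a stable graph model, replace each class $i$ by $3k$ copies of rate $\alpha_i/(3k)$, and add edges that arrange these copies in $k$ triangles. Every independent set now satisfies $|\alpha_{\mathcal E(\mathcal I)}|\ge2|\alpha_{\mathcal I}|$.

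The total weight (1) of the words that project to a given original word $w$ is at most the weight of $w$, and it tends to that weight as $k\to\infty$. By dominated convergence, the mean number of items tends to its original value. Applying this to both graphs above gives arbitrarily large Braess ratios, although the stability condition holds with a factor 2 to spare.

## 5 Arbitrary Graphs

We now show that no model is worse than this example by more than an absolute constant. By (5), it is enough to prove that $\Phi(r)$ is at most a fraction of $\Psi(r)$ plus a constant, for every fixed profile $r$. We never need the distribution of $r^t$.

Fix a profile $r$ and $\kappa\ge1$. We build a separate *marked system* on the whole time axis, with compatibility matrix $p$ and rates
$$
\beta_j=\alpha_j\big(1+(\kappa-1)r_j(0)\big)\in[\alpha_j,\kappa\alpha_j].
$$
Each item $y$ of class $j$ receives an independent mark $S(y)\in[0,\infty]$. The law of the mark is chosen so that items with mark $0$ arrive at rate $\kappa\alpha_jr_j(0)$, and items with mark in $B\subseteq(0,\infty]$ arrive at rate $\alpha_j\mathbb P_r(S_j\in B)$.

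Let $t_y$ be the arrival time of $y$. Put $\chi(y)=2\kappa$ if $S(y)=0$ and $\chi(y)=2$ otherwise, and define
$$
Y(y)=\inf\big\{S(y')+\chi(y')\,|t_{y'}-t_y| \;:\; y'\ne y\text{ is compatible with }y\big\}.
$$

**Lemma 3.** *In the marked system, any two compatible items satisfy*
$$
Y(y)\le S(y')+2\kappa\,|t_{y'}-t_y|. \tag{7}
$$
*Moreover, for every measurable $f\ge0$ and every $T'>0$,*
$$
\mathbb E\sum_{\substack{t_y\in[0,T']\\ S(y)=0}}f(Y(y))=\kappa T'\sum_i\alpha_ir_i(0)\,\mathbb E_rf(V_i),
\qquad
\mathbb E\sum_{t_y\in[0,T']}\psi(S(y))=T'\,\Psi(r). \tag{8}
$$

*Proof.* Inequality (7) holds by definition, and the second identity holds because $\psi(0)=0$.

By the Mecke formula, the other items seen from a typical item $y$ of class $i$ have their original law. The number of compatible items $y'$ with $S(y')+\chi(y')|t_{y'}-t_y|\le z$ is therefore Poisson with mean
$$
\sum_jp_{ij}\Big(\kappa\alpha_jr_j(0)\,\frac z\kappa+\alpha_j\,\mathbb E_r\big[(z-S_j)^+;\,S_j>0\big]\Big)
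=\sum_j\alpha_jp_{ij}\,\mathbb E_r(z-S_j)^+ .
$$
By (4), $Y(y)$ has the law of $V_i$. This gives the first identity. ∎

The marked system has $\kappa$ times as many items of mark $0$, while the total of the marks is unchanged. This imbalance yields our first main result.

**Theorem 1.** *Let $\bar p\ge p$, $\varepsilon>0$ and $\kappa=1+\varepsilon$. For all $m\ge1$ and $T>0$, FCFS in the model $(\bar p,\alpha)$ satisfies*
$$
M_m(T)\le2\left(\frac{2\kappa}{\kappa^{1/m}-1}\right)^m\sup_{\alpha\le\beta\le\kappa\alpha}\mathrm{OPT}_m(p,\beta).
$$
*In particular,*
$$
Q(\bar p,\alpha)\le4\Big(1+\frac1\varepsilon\Big)\sup_{\alpha\le\beta\le\kappa\alpha}\mathrm{OPT}(p,\beta)
\le4\Big(1+\frac1\varepsilon\Big)\sup_{\alpha\le\beta\le\kappa\alpha}Q(p,\beta).
$$

*Proof.* Since $\mathrm{OPT}_m$ does not increase with flexibility, we may assume that $\bar p=p$. Let $O$ be the supremum in the first inequality, which we may assume finite. Take $\psi(v)=\min(v,L)^m$.

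Fix a profile $r$, build its marked system, and apply any complete schedule for $(p,\beta)$ to it. Let $y$ be an item of mark $0$ in $[0,T_k]$. If $y$ is matched with $y'$, then (7) gives
$$
\min(Y(y),L)\le\min(S(y'),L)+2\kappa\,|t_{y'}-t_y| .
$$
If $y$ is unmatched, the left side is at most $L$.

Apply Minkowski's inequality to the expected sum over these items $y$. Each item serves as $y'$ at most once, and each pair is used at most twice. By (8),
$$
(\kappa\Phi(r))^{1/m}\le\Psi(r)^{1/m}
+2\kappa\Big(\frac2{T_k}\mathbb E\sum_{\text{pairs}}\mathrm{gap}^m\Big)^{1/m}
+L\Big(\frac{\mathbb E[\#\text{unmatched}]}{T_k}\Big)^{1/m}.
$$
Let $k\to\infty$ and take the infimum over schedules. We obtain, for every profile,
$$
(\kappa\Phi(r))^{1/m}\le\Psi(r)^{1/m}+2\kappa(2O)^{1/m}.
$$

Now put $r=r^t$ and apply Minkowski's inequality to the average $\langle\cdot\rangle$. Together with (5), this gives
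$$
\kappa^{1/m}\langle\Phi\rangle^{1/m}\le\langle\Phi\rangle^{1/m}+2\kappa(2O)^{1/m}.
$$
Since $\langle\Phi\rangle$ is finite, we can rearrange, and (6) gives the first inequality. For $m=1$ the factor is $4\kappa/(\kappa-1)=4(1+1/\varepsilon)$. ∎

The benchmark knows the perturbed rates and all future arrivals, whereas FCFS knows neither. The rates must be allowed to change by different factors, because a common factor only changes the unit of time. The bound is void if the optimal cost is infinite at some admissible $\beta$.

We turn to a bound in which the rates are not perturbed. The next lemma bounds the search time by restricting a searcher to the least backlogged part of its partners under a fractional matching.

**Lemma 4.** *Let $x$ be a fractional matching, $r$ a profile, $\theta\in(0,1]$ and $L>0$. For every class $i$,*
$$
\alpha_i\,\mathbb E_r\min(V_i,L)\le\frac1\theta\int_0^L\Big(\sum_jx_{ij}(1-r_j(z))-(1-\theta)\alpha_i\Big)^+dz
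+\frac1{\theta^2}\sum_j\frac{x_{ij}^2}{\alpha_i\alpha_jp_{ij}} .
$$

*Proof.* Let $s(j,\cdot):(0,1)\to[0,\infty]$ be the quantile function of $r_j$. Take a Poisson process of points $(j,u,\tau)\in\mathcal V\times(0,1)\times(0,\infty)$ with intensity $\alpha_jp_{ij}\,du\,d\tau$. By (4), the minimum of $s(j,u)+\tau$ over its points has the law of $V_i$. We bound this minimum by selecting one point.

Let $\nu$ be the probability measure on $\mathcal V\times(0,1)$ with density $x_{ij}/\alpha_i$. It has no atoms, so there is a set $\Lambda$ with $\nu(\Lambda)=\theta$ on which $s$ is no larger than it is anywhere outside $\Lambda$. Then $f=\mathbf 1_\Lambda\,x_{ij}/(\theta\alpha_i)$ is a probability density. Among the points with $f>0$, select the one that minimizes $\sigma=\tau\alpha_jp_{ij}/f(j,u)$.

The points $(j,u,\sigma)$ form a Poisson process of intensity $f(j,u)\,du\,d\sigma$. So the selected $(j,u)$ has density $f$, and the selected $\sigma$ is an independent exponential variable of mean 1. For the selected point, therefore,
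$$
\mathbb E[\tau]=\sum_j\int_0^1\frac{f(j,u)^2}{\alpha_jp_{ij}}\,du\le\frac1{\theta^2\alpha_i^2}\sum_j\frac{x_{ij}^2}{\alpha_jp_{ij}},
\qquad
\mathbb P(s>z)=\frac{\big(\nu(s>z)-(1-\theta)\big)^+}{\theta}.
$$
Finally, $\alpha_i\,\nu(s>z)=\sum_jx_{ij}(1-r_j(z))$ and $\min(s+\tau,L)\le\min(s,L)+\tau$. ∎

**Theorem 2.** *Let $\bar p\ge p$, and let $x$ be a fractional matching for $(p,\alpha)$ with $\gamma(x)>0$. Then*
$$
Q(\bar p,\alpha)\le\frac{2H(x)}{\gamma(x)} .
$$
*If $x$ is the matrix of matching rates of a complete schedule of cost $c$, then $Q(\bar p,\alpha)\le16c/\gamma(x)$.*

*Proof.* Replacing $p$ by $\bar p$ does not increase $H(x)$ and does not change $\gamma=\gamma(x)$. So we may assume that $\bar p=p$. Take $\psi(v)=\min(v,L)$ and $\theta=(1+\gamma)/2$. Multiply the inequality of Lemma 4 by $r_i(0)$ and sum over $i$.

Fix $z$ and put $b_j=1-r_j(z)$. Put $a_i=r_i(0)$ if the bracket in Lemma 4 is positive, and $a_i=0$ otherwise. Since $r_i$ is nondecreasing, $a_i+b_i\le1$. Since $(1-\gamma)/2=1-\theta$, inequality (2) bounds the summed integrand:
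$$
\sum_ia_i\Big(\sum_jx_{ij}b_j-(1-\theta)\alpha_i\Big)\le(1-\theta)\sum_j\alpha_j(1-r_j(z)).
$$
Integrating over $z\in[0,L]$ gives, for every profile,
$$
\Phi(r)\le\frac{1-\theta}{\theta}\,\Psi(r)+\frac{H(x)}{\theta^2}.
$$
By (5), $\langle\Phi\rangle\le H(x)/(\theta\gamma)\le2H(x)/\gamma$. The first claim follows from (6), and the second from Lemma 1. ∎

Taking the schedule to be FCFS on the original graph, and using (3), we obtain a converse to the saturation principle of [10].

**Corollary 1.** *Let $(\mathcal G,\alpha)$ be a stable graph model with FCFS matching rates $x$. Suppose that adding some edges multiplies the mean number of items by $R$. Then there are disjoint sets of classes $A$ and $B$, not both empty, such that*
$$
2x(A,B)\ge\Big(1-\frac{16}R\Big)\big(|\alpha_A|+|\alpha_B|\big).
$$

Theorem 2 also gives estimates that can be computed in polynomial time. Here is an example.

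**Corollary 2.** *Let $\mathcal G$ be $d$-regular on $n$ nodes, with equal rates. Let $d\lambda$ be the least eigenvalue of its adjacency matrix, and assume that $\lambda>-1$. For every graph $\overline{\mathcal G}\supseteq\mathcal G$ on the same nodes,*
$$
\mathrm{OPT}(\mathcal G,\alpha)\ge\frac n{8d},\qquad Q(\overline{\mathcal G},\alpha)\le\frac{4n}{(1+\lambda)d}.
$$
*In particular, the Braess ratio is at most $32/(1+\lambda)$.*

*Proof.* Normalize the rates to 1. By the Cauchy–Schwarz inequality, every fractional matching on $\mathcal G$ has energy at least $n/d$. Lemma 1 gives the first bound.

Let $x$ equal $1/d$ on each edge, so that $H(x)=n/d$. For disjoint sets $A,B$, put $y=\mathbf 1_A-\mathbf 1_B$ and $v=|A|+|B|$. Then
$$
\lambda v\le y^{\top}xy=x(A,A)+x(B,B)-2x(A,B)\le v-4x(A,B).
$$
Hence $\gamma(x)\ge(1+\lambda)/2$, and Theorem 2 applies. ∎

## 6 Extensions

One may ask whether these bounds hold for every maximally stable policy. They do not. Under Match the Longest (ML), an arriving item is matched with an item of the longest compatible queue, with ties broken uniformly. We use the splitting of a class into twins from [10, Section 6], which leaves the total number of items under FCFS unchanged.

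Let $\mathcal G_k$ have two components. The first has two adjacent classes 2 and 3, of rate 1 each, and $k$ *twin* classes of rate $3/(2k)$ each. Every twin is adjacent to 2 and 3 only. The second component is a triangle of *fast* classes, of rate 9 each. Let $\overline{\mathcal G}_k$ be obtained by joining the fast classes to 2 and 3.

**Proposition 3.** *Under ML, the mean number of items in $\mathcal G_k$ is at most $19$ for all rates $\beta$ with $\alpha\le\beta\le\frac54\alpha$, and the matching rates at $\alpha$ have bipartiteness ratio $1/7$. The mean number of items in $(\overline{\mathcal G}_k,\alpha)$ is at least $k/2250$ under ML, and at most $380$ under FCFS.*

*Proof.* See Appendix B. ∎

We next consider systems in which only one side waits. The classes are divided into *customers*, with rates $\lambda$ and infinite patience, and *servers*, with rates $\mu$ and zero patience. Only customer–server pairs can be compatible. For deterministic compatibilities this is the matching queue of [2], which is equivalent to an FCFS redundancy system with independent exponential copies.

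Let $\mathrm{OPT}^{\to}(p,\lambda,\mu)$ be the infimum of the cost over schedules that match customers with later servers and leave $o(T_k)$ customers unmatched in expectation. Here the bound takes exactly the form of [18].

**Theorem 3.** *For $\bar p\ge p$ and $\varepsilon>0$, the long-run mean number of customers under FCFS in $(\bar p,\lambda,\mu)$ is at most*
$$
\frac1\varepsilon\,\mathrm{OPT}^{\to}\big(p,(1+\varepsilon)\lambda,\mu\big).
$$

*Proof.* Assume that $\bar p=p$ and take $\psi(v)=\min(v,L)$. Restrict the sum in $\Phi$ to the customer classes. Relations (5) and (6) remain true, because the first item of every pair is a customer. Servers never wait, so $r_i^t\equiv1$ for every customer class $i$.

Fix a profile with this property. In a system with rates $((1+\varepsilon)\lambda,\mu)$, give each server of class $j$ an independent mark with distribution function $r_j$. For a customer $y$, let $Y(y)$ be the infimum of $S(y')+t_{y'}-t_y$ over later compatible servers $y'$. As in Lemma 3, $Y(y)$ has the law of $V_i$ for a typical customer of class $i$.

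If a schedule matches $y$ with $y'$, then $\psi(Y(y))\le\psi(S(y'))+\mathrm{gap}$. Summing over customers and letting the horizon grow gives
$$
(1+\varepsilon)\Phi(r)\le\Psi(r)+\mathrm{OPT}^{\to}\big(p,(1+\varepsilon)\lambda,\mu\big).
$$
Average over $r^t$ and use (5) and (6). ∎

Finally, let all items have arbitrary patience distributions. The natural performance measure is now the number of matches, and no stability condition is needed.

**Theorem 4.** *Let $L>0$ and $\eta=\max_i\mathbb P(D_i<L)$. Suppose that a schedule for $(p,\alpha)$, not necessarily complete, has cost $c<\infty$, and that its expected number of pairs per unit time converges to $\mu^*$. Let $N$ be the expected number of FCFS pairs in $(\bar p,\alpha)$ whose first item arrives in $[0,T]$, where $\bar p\ge p$. Then*
$$
\frac NT\ge(1-\eta)\Big(\mu^*-\frac{2c}L\Big).
$$

*Proof.* Assume that $\bar p=p$. Take $\psi(v)=\min(v/L,1)$ and build the marked system of a profile $r$ with $\kappa=1$. Put $\varphi(y)=1-\psi(Y(y))$ if $S(y)=0$, and $\varphi(y)=1$ otherwise.

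By (7), a matched pair satisfies $\varphi(y)+\psi(S(y'))\ge1-2\,\mathrm{gap}/L$ in both orders. Sum over all pairs, and add the nonnegative terms of the unmatched items. By (8),
$$
\sum_i\alpha_ir_i(0)\,\mathbb E_r[1-\psi(V_i)]+\sum_j\alpha_j(1-r_j(0))+\Psi(r)\ \ge\ 2\mu^*-\frac{4c}L. \tag{9}
$$

Put $r=r^t$, take expectations and integrate over $[0,T]$. Let $G$ be the expected sum of $\psi(\mathrm{gap})$ over the pairs counted by $N$. We bound the three resulting terms.

- The quantity $1-\psi(V_i)$ vanishes unless $V_i<L$, and in that case $D_i\ge V_i$ with probability at least $1-\eta$. By Proposition 1(a), $1-\eta$ times the first term is at most $N-G$.
- By Proposition 1(a), the second term is the expected number of claimed items in $[0,T]$. It is at most $N$.
- By Proposition 1(b), the third term is at most $G$.

Multiplying (9) by $1-\eta$ therefore gives $2N\ge(1-\eta)(2\mu^*-4c/L)\,T$. ∎

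For example, suppose that every item is willing to wait for a time $L$. Then FCFS achieves at least a fraction $1-2\ell/L$ of the matching rate of any schedule whose gaps are at most $\ell$.

## 7 Conclusions

With Poisson arrivals, the severity of the Braess paradox under FCFS is bounded by quantities that do not involve the size of the graph. One is the sensitivity of the system to small changes in its arrival rates. The other is the distance of its matching rates from containing a closed two-sided submarket. The same bounds limit the gain from any other policy, even a clairvoyant one. They are specific to the policy, since Match the Longest violates both.

We have determined the optimal orders $1/\varepsilon$ and $1/\gamma$, but not the best constants. The proofs use the Poisson assumption in an essential way, and they do not cover bipartite models in which items arrive in pairs. It would also be interesting to know which other policies that ignore the arrival rates satisfy Theorem 1.

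## A Proof of Proposition 1

Let $t_1<t_2<\cdots$ be the arrival times of the searchers, with $t_0=0$ and $t_k=\infty$ if there is no $k$-th searcher. These times do not accumulate. Let $i_k$ and $e_k$ be the class and the departure time of the $k$-th searcher. Let $\mathcal F_k$ be generated by the arrival times, classes, patience times and departure times of the first $k$ searchers, together with the classes of the items they claim.

Let $R_k$ be the set of items that arrive after $t_k$ and are not claimed by the first $k$ searchers. Put
$$
\rho_j^k(v)=\prod_{l\le k:\ e_l>v}(1-p_{i_lj}),
$$
so that $r_j^t(z)=\rho_j^k(t+z)$ when $t_k\le t<t_{k+1}$.

*Claim.* Given $\mathcal F_k$, on the event $t_k<\infty$, the set $R_k$ is a Poisson process with intensity $\alpha_j\rho_j^k(v)\,dv$ for class $j$ on $(t_k,\infty)$. The patience times of its items and their mutual compatibilities are independent and have their original laws.

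The claim holds for $k=0$. Assume it for $k$. The next searcher is the first point of $R_k$. Condition on its arrival time, its class $i$ and its patience $D$. The rest of $R_k$ is then Poisson, with the same intensity, on $(t_{k+1},\infty)$.

Split these points according to their compatibility with the searcher. We obtain independent Poisson processes $C$ and $C'$, of intensities $\alpha_jp_{ij}\rho_j^k$ and $\alpha_j(1-p_{ij})\rho_j^k$. The first point of $C$ is at time $t_{k+1}+V$. Hence $V$ has the law (4) for the profile $\rho^k(t_{k+1}+\cdot)$, independently of $D$.

The time $e_{k+1}$ is a stopping time for $C$. So the part of $C$ after $e_{k+1}$ is again Poisson with the same intensity, given the part up to $e_{k+1}$, and it is independent of $C'$. The set $R_{k+1}$ is the union of this part with $C'$. It is therefore Poisson with intensity $\alpha_j\rho_j^{k+1}$. No patience time in $R_{k+1}$, and no compatibility between two of its items, has been examined. This proves the claim.

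(a) Given $\mathcal F_k$, the pair $(t_{k+1},i_{k+1})$ has density $\alpha_i\rho_i^k(t)\,\mathbb P(t_{k+1}>t\mid\mathcal F_k)$ at $(t,i)$, for $t>t_k$. So the expected contribution of searcher $k+1$ is
$$
\int_0^\infty\mathbb E\Big[\mathbf 1\{t_k\le t<t_{k+1}\}\sum_i\alpha_ir_i^t(0)\,\mathbb E_{r^t}h(t,i,V_i,D_i)\Big]dt .
$$
Summing over $k\ge0$ gives (a).

(b) Fix $t$. Given $\mathcal F_k$, with $t_k\le t$, the event $t<t_{k+1}$ says that $R_k$ has no point in $(t_k,t]$. It is independent of the part of $R_k$ after $t$. Summing over $k$, we find that the items of class $j$ not claimed by the searchers that arrive by time $t$ have mean density $\alpha_j\mathbb E[r_j^t(z)]$ at time $t+z$.

All items of class $j$ together have mean density $\alpha_j$. So those that are claimed by these searchers have mean density $\alpha_j\mathbb E[1-r_j^t(z)]$. Writing $u<v$ for the arrival times of a pair, we get
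$$
\mathbb E\sum_{\text{pairs}:\ u\le t<v}g(v-t)=\mathbb E\sum_j\alpha_j\int_0^\infty g(z)(1-r_j^t(z))\,dz=\mathbb E\,\Psi(r^t).
$$
Integrate over $t\in[0,T]$. A pair contributes only if $u\le T$, and it then contributes at most $\int_u^vg(v-t)\,dt=\psi(v-u)$. ∎

## B Proof of Proposition 3

In the first component of $\mathcal G_k$, the waiting items are all twins, all of class 2, or all of class 3. Their number evolves as in a triangle in which the twins are merged. For $\alpha\le\beta\le\frac54\alpha$, this triangle has $\rho\le15/16$, and the fast triangle has $\rho\le5/8$. By Lemma 2, the mean is at most $16+8/3<19$. Theorem 1 with $\varepsilon=1/4$ then gives the bound $380$ for FCFS on $\overline{\mathcal G}_k$.

At rates $\alpha$, symmetry spreads the matching rates of $\mathcal G_k$ evenly over the twins. Averaging $a$ and $b$ over the twins in (2) reduces the first component to the triangle with rates $(3/2,1,1)$. By Lemma 2, $\gamma=\min\{1/7,1/3\}=1/7$.

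The graph $\overline{\mathcal G}_k$ is connected and satisfies the stability condition, so ML is positive recurrent on it [16]. We work in steady state. Let $Z$ be the number of waiting fast items and $X$ the number of waiting twin items. Let $U$ be the sum, over the twin classes, of $(\text{queue length}-1)^+$. The twins use items of classes 2 and 3 at rate $3/2$. Hence matches on the new edges occur at rate at most $1/2$.

*The fast queue is often at least 2.* Put $z_l=\mathbb P(Z=l)$. When $Z\ge1$, no item of class 2 or 3 is waiting. So $Z$ increases at rate 9 and decreases at a rate between 18 and 20. When $Z=0$, a fast arrival increases $Z$ unless it is matched on a new edge. Balancing the flows between levels gives
$$
27z_0-\tfrac12\le20z_1,\qquad 18z_{l+1}\le9z_l\le20z_{l+1}\quad(l\ge1).
$$
Let $w=\mathbb P(Z\ge2)$. Summing the last inequality gives $z_1\le11w/9$. Hence
$$
1=z_0+z_1+w\le\frac1{54}+\frac{760}{243}\,w,
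$$
and so $w\ge0.3$. Since $z_{l+1}\le z_l/2$, we also have $\mathbb P(Z>5)\le1/32$.

*Some twin queue is often at least 2.* On the event $\{Z\ge2,U=0\}$, every arrival of class 2 or 3 is matched on a new edge. This event therefore has probability at most $1/4$. With $y_l=\mathbb P(U>0,Z=l)$, we get
$$
y_2+y_3+y_4+y_5\ge0.3-\frac14-\frac1{32}>\frac1{100}.
$$
For $l\ge2$, fast arrivals move the system from $\{U>0,Z=l\}$ to $\{U>0,Z=l-1\}$ at rate 18. The total arrival rate is less than 36. Balancing the flows into and out of the second event gives $y_l\le2y_{l-1}$. Thus $30y_1>1/100$.

*The twin population is large.* On $\{U>0,Z=1\}$, every arrival of class 2 or 3 decreases $U$. On the other hand, $U$ increases only when an item joins a nonempty twin queue, which happens at rate at most $3X/(2k)$. The stationary rates of increase and decrease of $U$ are equal. Hence
$$
\frac3{2k}\,\mathbb E[X]\ge2y_1\ge\frac1{1500},
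$$
that is, $\mathbb E[X]\ge k/2250$. ∎
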